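# A Dichotomy between the Law of the Logarithm and the Law of the Iterated Logarithm for Subanalytic Local U–statistic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the exact almost sure order of the sup norm of the local U–statistic process, the random error of Frees's estimator of the density of $g(X_1,\dots,X_m)$, without assuming that conditional densities exist. The function $g$, the sampling density, the compact index set and the Lipschitz, compactly supported kernel are assumed to be globally subanalytic. Thus $g$ may be any polynomial map, whatever its singularities. The bandwidths are regular, and large enough for the linear Hoeffding term to dominate and to be nearly Gaussian. We take the supremum over location and over a band of bandwidths, after dividing by the largest standard deviation of the linear term. Exactly one of two laws then holds: a law of the logarithm, with almost sure convergence to a positive constant, or a law of the iterated logarithm. No intermediate rate occurs. For a class of finite coverings $g$ we compute the constant, which is a maximum over a polymatroid.

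*Short title:* Local U–statistic process dichotomy

*AMS 2020 Subject Classifications:* 60F15, 60G15, 62G07, 32B20, 03C64.

*Keywords:* U–statistics, kernel density estimation, law of the logarithm, law of the iterated logarithm, metric entropy, subanalytic functions.

## 1 Introduction and statements of results

The local U–statistic process is the random error of the kernel estimator that Frees (1994) proposed for the density of a function of several observations. Let $X,X_1,X_2,\dots$ be i.i.d. with law $P$ on $\mathbf R^q$, and let $g:(\mathbf R^q)^m\to\mathbf R^d$. Let $K$ be a kernel on $\mathbf R^d$ with integral 1, and put $K_h=h^{-1}K(h^{-1/d}\,\cdot)$. Given bandwidths $h_n$, the process is

$$u_n(t,\lambda)=\sqrt n\left(\frac{(n-m)!}{n!}\sum_{\mathbf i\in I_n^m}K_{\lambda h_n}\big(t-g(X_{i_1},\dots,X_{i_m})\big)-EK_{\lambda h_n}\big(t-g(X_1,\dots,X_m)\big)\right),\tag{1.1}$$

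where $I_n^m$ is the set of $m$-tuples of distinct indices in $\{1,\dots,n\}$.

Two almost sure laws are known for its supremum, each under conditions on $K$ and $h_n$. If $m=1$ and $g(X)$ has a uniformly continuous density $f_g$, there is the *law of the logarithm*

$$\lim_{n\to\infty}\sup_{a\le\lambda\le b}\sup_t\frac{\sqrt{\lambda h_n}\,|u_n(t,\lambda)|}{\sqrt{2\log(1/h_n)}}=\|K\|_2\sup_t\sqrt{f_g(t)},\quad\text{a.s.}\tag{1.2}$$

See Stute (1982), Giné and Guillou (2002) and, for this form, Mason (2004). For $m\ge2$, Giné and Mason (2007b), building on their central limit theorems (2007a), proved a compact *law of the iterated logarithm* [LIL]. It gives

$$\limsup_{n\to\infty}\sup_{a\le\lambda\le b}\sup_t\frac{|u_n(t,\lambda)|}{\sqrt{2\log\log n}}=\sup_t\Big(\operatorname{Var}\sum_{i=1}^mf_i(t,X)\Big)^{1/2},\quad\text{a.s.}\tag{1.3}$$

They assume, among other things, that $g(X_1,\dots,X_m)$ has a conditional density $f_i(t,x)$ given $X_i=x$, and that these densities form Donsker classes with square integrable envelopes.

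The two results suggest that the number of arguments of $g$ decides which law holds. However, the hypotheses of (1.3) fail for very simple functions. If $g$ is locally Lipschitz and $d>(m-1)q$, as for $g(x_1,x_2)=(x_1,|x_1-x_2|)$, there are no conditional densities. For $g(x_1,x_2)=x_1^2+x_2^2$ they are typically unbounded, and Schick and Wefelmeyer (2009) found nonstandard pointwise rates. The approximation theorems of Chernozhukov, Chetverikov and Kato (2014) and Chen and Kato (2020) replace such suprema by suprema of Gaussian processes that change with $n$. They do not say how large these are.

Our aim is to show that, for subanalytic data, the two kinds of behavior in (1.2) and (1.3) are the only possible ones. The choice between them is made by a packing number, and not by $m$.

### 1.1 Main results

Throughout, *subanalytic* means globally subanalytic (see Section 2.2). Examples are polynomials, rational powers, Euclidean distances, order statistics, analytic functions restricted to compact boxes, and all functions obtained from these by composition and definition by finitely many cases. We assume:

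**(SA)** $P$ has a subanalytic density $p$; the map $g$ is subanalytic; $T\subset\mathbf R^d$ is compact and subanalytic; and $K$ is subanalytic, Lipschitz and compactly supported.

Neither $p$ nor $g$ need be bounded or continuous, and $m,q,d$ are arbitrary. The linear part of (1.1) is the empirical process indexed by the functions

$$\varphi_{t,h}(x)=\sum_{i=1}^m\Big(E\big[K_h(t-g(X_1,\dots,X_m))\,\big|\,X_i=x\big]-EK_h(t-g(X_1,\dots,X_m))\Big).$$

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(P)$, and set

$$\sigma(h)=\sup_{t\in T}\|\varphi_{t,h}\|,\qquad \tau(h)=h^{-1/2}+\sup_{t\in T,\ p(x)>0}|\varphi_{t,h}(x)|+\sup_{t\in T}\big(EK_h^2(t-g(X_1,\dots,X_m))\big)^{1/2}.$$

The conditions on the bandwidths are:

**(H.i)** $h_n\searrow0$ and $nh_n\nearrow\infty$;

**(H.ii)** $nh_n\ge(\log n)^2$ for large $n$, and $\tau(h_n)(\log n)^5=O(\sqrt n\,\sigma(h_n))$;

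**(H.iii)** $\log(1/h_n)/\log\log n\to\infty$.

**Theorem 1** *Assume (SA), and that $\sigma(h)>0$ for all small $h$. Then*

$$\sigma(h)\sim c_0\,h^{-\alpha}(\log(1/h))^{k/2},\quad h\to0,\tag{1.4}$$

*for some $c_0>0$, rational $\alpha$ and integer $k\ge0$. Moreover, exactly one of the following statements is true.*

*(I) There is $c_1\in(0,\infty)$ such that, for all $0<a<b<\infty$ and all $\{h_n\}$ satisfying (H.i)–(H.iii),*

$$\lim_{n\to\infty}\ \sup_{a\le\lambda\le b}\ \sup_{t\in T}\frac{|u_n(t,\lambda)|}{\sigma(\lambda h_n)\sqrt{2\log(1/h_n)}}=c_1,\quad\text{a.s.}$$

*(II) For all such $a$, $b$ and $\{h_n\}$ there is $c_2\in[1,\infty)$ such that*

$$\limsup_{n\to\infty}\ \sup_{a\le\lambda\le b}\ \sup_{t\in T}\frac{|u_n(t,\lambda)|}{\sigma(\lambda h_n)\sqrt{2\log\log n}}=c_2,\quad\text{a.s.}$$

*Case (I) occurs if and only if, for some $c>0$ and all small $h$, at least $h^{-c}$ of the functions $\varphi_{t,\lambda h}/\sigma(\lambda h)$, $t\in T$, $1\le\lambda\le2$, are at mutual distance at least $c$ in $L_2(P)$.*

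**Remark 1** Since $\tau(h)=O(1/h)$, the bandwidth conditions always hold for $h_n=n^{-\gamma}$ with $\gamma>0$ small enough. Condition (H.ii) follows from $nh_n\ge(\log n)^{10}$ whenever $\tau(h)/\sigma(h)=O(h^{-1/2})$. This is so if $m=1$, $f_g$ is bounded and $\sigma(h)\asymp h^{-1/2}$. It is also so if the conditional densities are bounded and $\sigma(h)$ stays away from zero.

We do not treat bandwidths so small that degenerate terms take over, and we do not identify $c_2$. Theorem 1 does not contain (1.2) or (1.3), which need no subanalyticity.

**Remark 2** Take $m=q=d=1$, $g(x)=x$ and $T=[-1,1]$. If $p(x)=x^{-1/2}/2$ on $(0,1)$, then $\sigma^2(h)\asymp h^{-3/2}$ and $\|\varphi_{t,h}\|\le\varepsilon\sigma(h)$ for $|t|\ge C_\varepsilon h$. The packing numbers are bounded, so case (II) occurs with $m=1$.

Now let $p(x)$ be proportional to $\exp\sqrt{\log(1/x)}$ on $(0,1)$. For $t\ge Ch$, the norm $\|\varphi_{t,h}\|$ remains comparable to $\sigma(h)$ just as long as $\log(t/h)=O(\sqrt{\log(1/h)})$. The logarithm of the packing number at a small fixed radius is then of order $\sqrt{\log(1/h)}$. So the entropy gap behind Theorem 1 (Proposition 1 below) fails for this density, although it is definable in an o-minimal structure.

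Next we compute the constant in a situation where, for every $m$, there are no conditional densities.

**(FC)** $d=mq$, and $T\neq\emptyset$ is the closure of its interior. There are a connected open set $U\supset T$ and analytic diffeomorphisms $x^j=(x^j_1,\dots,x^j_m)$, $1\le j\le J$, of $U$ onto disjoint open sets with union $g^{-1}(U)$, such that $g(x^j(t))=t$. Let $y_1,\dots,y_r:U\to\mathbf R^q$ be the distinct maps among the $x_i^j$. For $t\in T$ the points $y_1(t),\dots,y_r(t)$ are distinct, and $p$ is continuous and positive near each of them.

For $A\subset\{1,\dots,r\}$, let $\rho(A)$ be the maximal rank on $U$ of the differential of $(y_\nu)_{\nu\in A}$. Let $K_{\nu,t}$ be the density of the image of $K(u)\,du$ under the linear map $Dy_\nu(t)$, and put

$$w_\nu(t)=\sum_{(i,j):\,x_i^j=y_\nu}|\det Dx^j(t)|\prod_{l\ne i}p(x_l^j(t)),\qquad \sigma_\nu^2(t)=w_\nu^2(t)\,p(y_\nu(t))\int K_{\nu,t}^2 .$$

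**Theorem 2** *Assume (SA), (FC), (H.i), (H.iii), and $nh_n\ge(\log n)^{10}$ for large $n$. Then case (I) occurs, and for $0<a<b<\infty$,*

$$\lim_{n\to\infty}\sup_{a\le\lambda\le b}\sup_{t\in T}\frac{(\lambda h_n)^{1/(2m)}|u_n(t,\lambda)|}{\sqrt{2\log(1/h_n)}}=\max_{t\in T}\Lambda(t),\quad\text{a.s.},$$

*where*

$$\Lambda(t)=\max\Big\{\sum_{\nu=1}^r\sigma_\nu(t)\sqrt{z_\nu}\ :\ z_\nu\ge0,\ \sum_{\nu\in A}z_\nu\le\frac{\rho(A)}d\ \text{ for all }A\Big\}.\tag{1.5}$$

For $m=1$ all ranks of nonempty sets equal $d$, and $\Lambda(t)=\|K\|_2\sqrt{f_g(t)}$, as in (1.2). Formula (1.5) is a geometric analogue of the variational formula of Bolthausen and Kistler (2006) for their nonhierarchical random energy model, and the moment computation in its proof follows theirs.

**Example** Let $g(x_1,x_2)=(x_1,|x_1-x_2|)$, so that we estimate the joint density of position and interpoint distance on the line. Let $T\subset\mathbf R\times(0,\infty)$ be a rectangle, and let $K=K_0\otimes K_0$ with $K_0$ an even kernel. The maps $y_\nu$ are $t_1$ and $t_1\pm t_2$. Suppose $p$ is continuous and positive near their values on $T$. With $p_\pm=p(t_1\pm t_2)$, the three variances are

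$$(p_++p_-)^2\,p(t_1)\,\|K_0\|_2^2\qquad\text{and}\qquad p(t_1)^2\,p_\pm\,\|K_0*K_0\|_2^2 .$$

Order them as $s_1^2\ge s_2^2\ge s_3^2$. The constraints are $z_\nu\le1/2$ and $\sum z_\nu\le1$, so

$$\Lambda(t)=\begin{cases}(s_1^2+s_2^2+s_3^2)^{1/2},& s_1^2\le s_2^2+s_3^2,\\[2pt] 2^{-1/2}\big(s_1+(s_2^2+s_3^2)^{1/2}\big),& s_1^2> s_2^2+s_3^2.\end{cases}$$

In the second regime $\Lambda(t)$ is strictly smaller than the limiting standard deviation.

## 2 Main steps for proofs

We write $\ell=\log(1/h)$. The letters $c,C$ denote positive constants that do not depend on $h$ or $n$ and may change from line to line. $W$ is the isonormal Gaussian process on $L_2(P)$, and $N(\Theta,\mathsf d,r)$ denotes a covering number. Dudley's entropy bound, Sudakov's minoration and Gaussian concentration are used in their standard forms; see Ledoux and Talagrand (1991).

### 2.1 Hoeffding decomposition

Let $\overline K_h(t,\cdot)$ be the symmetrization of $K_h(t-g(\cdot))$. Write $\pi_r$ for the Hoeffding projections and $U_n^{(r)}$ for U–statistics of order $r$, as in de la Peña and Giné (1999). Then

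$$u_n(t,\lambda)=\frac1{\sqrt n}\sum_{i=1}^n\varphi_{t,\lambda h_n}(X_i)+\sqrt n\sum_{r=2}^m\binom mrU_n^{(r)}\big(\pi_r\overline K_{\lambda h_n}(t,\cdot)\big).\tag{2.1}$$

For $\lambda$ in a compact subinterval of $(0,\infty)$ and $h\le1$, the map $(t,\lambda)\mapsto K_{\lambda h}(t-\cdot)$ is $Ch^{-2}$-Lipschitz in the sup norm. The same holds for all the projections.

### 2.2 Subanalytic, constructible and definable functions

A set or function is *subanalytic* if it is first order definable, with real parameters, in the real field expanded by the analytic functions restricted to compact boxes. We call it *definable* if $\exp$ may also be used. A *constructible* function is a finite sum of products of subanalytic functions and logarithms of positive subanalytic functions. We use three groups of known facts.

**(T1)** Both structures are o-minimal (van den Dries and Miller (1994)). Each therefore has cell decomposition, definable choice and a dimension theory (van den Dries (1998)). In particular:

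- The members of a definable family of subsets of $\mathbf R$ are unions of a bounded number of intervals and points.
- A bounded definable function of $h$ has a limit as $h\to0$.
- A definable family of functions is a VC-subgraph class (Laskowski (1992)).
- A bounded subanalytic set of dimension $j$ is covered by $O(\delta^{-j})$ balls of radius $\delta$ (Yomdin and Comte (2004)).

**(T2)** If $F(y,x)$ is constructible and integrable in $x$ for every $y$, then $\int F(y,x)\,dx$ is constructible. Moreover, $F$ can be made integrable in the last coordinate of $x$, for all values of the other variables, by setting it equal to zero on a subanalytic set whose fibers over $y$ are null. (Cluckers and Miller (2011), Theorems 1.3 and 1.4′.)

**(T3)** Let finitely many subanalytic functions be given on a subanalytic set $Z$. Then $Z$ is a finite union of images of cubes $(0,1)^n$, $n\ge0$, under subanalytic maps with the following property. On each cube, each function is identically zero or has the form $x^\mu U(x)$, where $\mu\in\mathbf Z^n$ and $U$ is holomorphic and free of zeros near the closed unit polydisc. This is Hironaka's rectilinearization, applied to the compactified graph and followed by localization. See Bierstone and Milman (1988), Theorem 0.2 and Section 4, or Cluckers and Miller (2013).

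By (T2), $\varphi_{t,h}(x)$ and $\langle\varphi_{t,h},\varphi_{t',h'}\rangle$ are constructible in all their variables.

### 2.3 Two general propositions

In both statements $\Theta\subset\mathbf R^D$ is compact and subanalytic, $k\ge0$ is an integer, and $h$ ranges over a small interval $(0,h_0]$.

**Proposition 1 (Entropy gap)** *Let $\mathsf d_h$ be pseudometrics on $\Theta$ such that $\mathsf d_h^2(\theta,\theta')$ is constructible in $(h,\theta,\theta')$, and*

$$\mathsf d_h(\theta,\theta')\le C\ell^{k/2},\qquad \mathsf d_h(\theta,\theta')\le h^{-C}|\theta-\theta'|.$$

*Then, for suitable constants, one of the following holds for all small $h$:*

$$N(\Theta,\mathsf d_h,c\,\ell^{k/2})\ge h^{-c},\tag{2.2}$$

$$N(\Theta,\mathsf d_h,C\ell^{(k-1)/2})\le\ell^{C}.\tag{2.3}$$

The radius in (2.3) is smaller than that in (2.2) by a full factor $\sqrt\ell$. This gain is what excludes intermediate rates.

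**Proposition 2 (Existence of the constant)** *Let $P$ have a subanalytic density. Let $f_{\theta,h}(x)$ be constructible, for $\theta$ in a neighborhood of $\Theta$, and $h^{-C}$-Lipschitz in $\theta$ uniformly in $x$. Assume $\|f_{\theta,h}\|\le C\ell^{k/2}$ for $\theta\in\Theta$. Then*

$$\ell^{-(k+1)/2}\,E\sup_{\theta\in\Theta}|W(f_{\theta,h})|$$

*has a finite limit as $h\to0$.*

O-minimality has been used before for polynomial upper bounds on covering numbers, for instance by Onshuus and Quiroz (2015). Covers of polylogarithmic size occur in analytic parametrization; see Binyamini and Novikov (2019).

The proof of Proposition 2 uses the planting method of Achlioptas and Coja-Oghlan (2008). Mossel, Niles-Weed, Sun and Zadik (2022) applied it to spread measures, and Zadik (2026) took a related Bayesian approach to Gaussian suprema. For thresholds under a VC hypothesis see Balogh et al. (2024). We also use an energy argument in the style of Frieze and Kannan (1999). The point here is to carry out the construction definably in $h$ and in a bounded number of steps, so that its outcome cannot oscillate as $h\to0$.

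### 2.4 In summary

Under (H.ii) the second sum in (2.1) is negligible and the first can be compared with $W$. If (2.2) holds, the limit in Proposition 2 is positive and we obtain case (I). If (2.3) holds, chaining leads to case (II).

## 3 Proof of main results

### 3.1 The growth of constructible functions

Part a) of the next lemma is of a familiar kind; compare Cluckers and Miller (2011, 2013). Part c) produces the gap.

**Lemma 1** *Let $F$ be constructible on a subanalytic set $Z$, and let $h:Z\to(0,1/e]$ be subanalytic. Assume that $F$ is bounded on $\{h\ge h_0\}$ for each $h_0>0$.*

*a) If $M(h_0)=\sup\{|F(z)|:h(z)=h_0\}$ is positive for all small $h_0$, then $M(h)\sim ch^{-\alpha}\ell^k$ for some $c>0$, rational $\alpha$ and integer $k\ge0$.*

*In b) and c), assume that $|F|\le C\ell^k$ on $Z$ for an integer $k\ge0$.*

*b) There are subanalytic functions $\psi_1,\dots,\psi_r$ on $Z$, with $h^C\le\psi_l\le C$, that have the following property. If $h(z)=h(z')$, $0<s\le1$, and all the ratios $\psi_l(z)/\psi_l(z')$ lie in $[(1+s)^{-1},1+s]$, then*

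$$|F(z)-F(z')|\le C(s\ell^C+h).$$

*c) Let $s$ be a subanalytic function on $Z$ with $h\le s\le1$. Suppose that, for every $\eta>0$, $F=o(\ell^k)$ as $h\to0$, uniformly on $\{s\le h^\eta\}$. Then $|F|\le C\ell^k(\ell^{-1}+s^c)$ on $Z$.*

**Proof.** Apply (T3) to $h$, to $s$, and to the subanalytic functions occurring in $F$. Put $y_i=\log(1/x_i)$. On each cube,

$$F=\sum_{\mu,\beta}c_{\mu\beta}\,x^\mu y^\beta,\qquad h=x^\kappa U,\qquad s=x^{\kappa'}U',\qquad 0\le\kappa'\le\kappa.$$

Only finitely many $\beta$ occur, the exponents $\mu$ are bounded below, and the coefficients decay geometrically. A *term* is a pair $(\mu,\beta)$ with $c_{\mu\beta}\ne0$. A series of this kind that has a term is not identically zero, as one sees by letting the variables tend to 0 one at a time. We ignore cubes on which $F=0$.

Let $\mu_i^*$ be the least exponent of $x_i$. For suitable fixed values of the other variables, $|F|\ge cx_i^{\mu_i^*}$ as $x_i\to0$. Hence $\mu_i^*\ge0$ if $\kappa_i=0$. In b) and c) it follows that $\mu_i^*\ge0$ for every $i$.

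In a), let $\alpha$ be the maximum of $-\mu_i^*/\kappa_i$ over all cubes and all $i$ with $\kappa_i>0$. Replace $F$ by $h^\alpha F$, and substitute powers of the variables to make the exponents integers. Then all $\mu\ge0$, and some term has $\mu_i=0$ for an $i$ with $\kappa_i>0$.

So in every case we may assume $\mu\ge0$. Put $I(\mu)=\{i:\mu_i=0\}$ and $|\beta_I|=\sum_{i\in I}\beta_i$. Call $|\beta_{I(\mu)}|$ the *degree* of the term. We claim:

(∗) For each term and each nonempty $I\subset I(\mu)$ there is a ray along which $|F|\ge c\xi^{|\beta_I|}$ as $\xi\to\infty$. On this ray $x_i$ is fixed for $i\notin I$, and $y_i=\xi v_i$, with $v_i>0$, for $i\in I$.

Indeed, on any such ray the terms containing some $x_i$, $i\in I$, have an exponentially small sum. The others form a polynomial in $(y_i)_{i\in I}$. Fix the remaining variables so that its coefficient of $\prod_{i\in I}y_i^{\beta_i}$ is not zero. Then choose $v$ outside the zero set of its leading homogeneous part. This proves (∗).

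Apply (∗) with $I=\{i\in I(\mu):\kappa_i=0\}$. Along that ray $h$ stays away from zero, so $|\beta_I|=0$. If $\kappa_i>0$, then $y_i\le C\ell$. Grouping the terms by $\beta$ and $I=I(\mu)$ therefore gives a finite sum

$$F=\sum_{I,\beta}b_{I,\beta}(x)\,y^\beta\prod_{i\notin I}x_i,\qquad \Big|b_{I,\beta}(x)\,y^\beta\prod_{i\notin I}x_i\Big|\le C\ell^{|\beta_I|}\prod_{i\notin I}x_i^{1/2},\tag{3.1}$$

where the $b_{I,\beta}$ are analytic near the closed cube.

a) Let $k$ be the largest degree of a term for which $\kappa$ does not vanish identically on $I(\mu)$. All other terms have degree zero. By (3.1), $|F|\le C\ell^k$. By (∗), $|F|\ge c\ell^k$ along a ray on which $h$ tends continuously to zero. So $M(h)/\ell^k$ stays between positive constants. It is definable, and hence converges.

b) Choose subanalytically, for each $z$, a cube and a preimage $x$ of $z$. Take an integer $C_0\ge3$ such that $x_i\ge h^{C_0}$ whenever $\kappa_i>0$. In (3.1) replace each $y_i$ by $-\log(x_i\vee h^{C_0})$. A summand changes only if it contains a factor $x_i<h^{C_0}$, and then it is $O(h)$ both before and after the change. Thus

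$$F=\sum_jB_j\prod_l(\log\psi_l)^{\beta_{jl}}+O(h),$$

with bounded subanalytic $B_j$ and subanalytic $\psi_l\in[h^{C_0},1]$. Adding the functions $1+\sup|B_j|+B_j$ to the list of the $\psi_l$ gives b).

c) By (∗), all degrees are at most $k$. Terms of smaller degree contribute $O(\ell^{k-1})$ to (3.1). Consider a term of degree $k$. If $\kappa'_i>0$ for some $i\in I(\mu)$, then on the ray given by (∗) for $I(\mu)$ we have $\log(1/s)\asymp\ell\asymp\xi$ and $|F|\ge c\ell^k$. This contradicts the hypothesis. Hence $\kappa'$ vanishes on $I(\mu)$, and $\prod_{i\notin I(\mu)}x_i^{1/2}\le Cs^c$. q.e.d.

### 3.2 Proof of Proposition 1

Suppose there is no $c$ for which (2.2) holds for all small $h$. We prove the following by induction on $j$.

*For every subanalytic family $(\Theta_y)$ of subsets of $\Theta$ of dimension at most $j$, there is $C$ such that $N(\Theta_y,\mathsf d_h,C\ell^{(k-1)/2})\le\ell^C$ for all $y$ and all small $h$.*

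For $j=0$ the sets have bounded cardinality. Let $j\ge1$.

*Step 1: Reduction to arcs.* The set $\Theta_y$ is covered by finitely many families of arcs $\gamma_{y,z}:[0,1]\to\Theta$. Here $z$ ranges over a subset of $\mathbf R^{j-1}$, the arcs are subanalytic in all variables, and their Lipschitz constants are bounded.

To see this, parametrize the cells of $\Theta_y$ by cubes and fix all coordinates but one. Cut each resulting curve into a bounded number of points and $C^1$ pieces, on each of which one coordinate of $\mathbf R^D$ has the largest speed. Parametrize each piece by that coordinate, take its closure, and rescale to $[0,1]$. It suffices to treat one such family.

*Step 2: Increments that recur are small.* Let $\psi_l(h,\theta,\theta')$ be given by Lemma 1 b) for $\mathsf d_h^2$. For $\gamma=\gamma_{y,z}$, abbreviate $\psi_l(u,u')=\psi_l(h,\gamma(u),\gamma(u'))$.

Let $Z$ be the set of $(h,s,y,z,u,u')$, with $h\le s\le1$, for which there exist $\Delta>0$ and an interval $J\subset[0,1]$ of length $\Delta/s$ with the following property: each $v\in J$ has a partner $v'\in[0,1]$ such that

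$$|v-v'|\le\Delta,\qquad (1+s)^{-1}\le\frac{\psi_l(v,v')}{\psi_l(u,u')}\le1+s\quad\text{for all }l.$$

The set $Z$ is subanalytic, and $F=\mathsf d_h^2(\gamma(u),\gamma(u'))$ is constructible on it.

We check the hypothesis of Lemma 1 c). Fix $\eta>0$. The supremum of $F/\ell^k$ over the points of $Z$ with given $h$ and $s\le h^\eta$ is definable in $h$, so it has a limit. Suppose the limit is positive. By Lemma 1 b), for every small $h$ there are then $\gamma$, $\Delta$ and $J$, with $|J|\ge\Delta h^{-\eta}$, such that

$$\mathsf d_h(\gamma(v),\gamma(v'))\ge c\,\ell^{k/2}\quad\text{for all }v\in J .$$

By (T1), the preimage under $\gamma$ of a ball of radius $c\ell^{k/2}/3$ consists of at most $C$ intervals. None of them contains both a point $v\in J$ and its partner, so each meets $J$ in length at most $2\Delta$. At least $h^{-\eta}/(2C)$ balls are therefore needed to cover $\Theta$. This gives (2.2), contrary to our assumption.

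Lemma 1 c) now yields a constant $C_1$ such that

$$F\le C\ell^{k-1}\quad\text{at all points of $Z$ with }s=\ell^{-C_1}.\tag{3.2}$$

*Step 3: Lowering the dimension.* Fix a small $h$ and put $s=\ell^{-C_1}$. Let $\Delta$ range over the powers of 2 in $[h^{C_2},1]$, where $C_2$ is large. Let $\mathbf e=(e_l)$ range over the vectors whose coordinates are powers of $1+s$ in $[h^C/2,C]$. There are at most $\ell^C$ pairs $(\Delta,\mathbf e)$. For each arc define

$$E(\Delta,\mathbf e)=\big\{v\in[0,1]:\ e_l\le\psi_l(v,v')\le(1+s)e_l\text{ for all }l,\text{ for some }v'\in[0,1]\text{ with }|v-v'|\le\Delta\big\}.$$

Let $B(\Delta,\mathbf e)$ be the finite set consisting of 0, 1 and the boundary points of $E(\Delta,\mathbf e)$.

Take $u\in[0,1]$. Let $\zeta$ be a point nearest to $u$ in the union of all the sets $B(\Delta,\mathbf e)$, and put $\varrho=|u-\zeta|$.

If $s\varrho<2h^{C_2}$, the Lipschitz bound gives $\mathsf d_h(\gamma(u),\gamma(\zeta))\le\ell^{-1/2}$. Otherwise choose $\Delta\in(s\varrho/2,s\varrho]$. Choose also a point $u'=\zeta+i\Delta$ between $\zeta$ and $u$ with $|u-u'|\le\Delta$, where $i$ is an integer and $|i|\le2/s$.

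For the vector $\mathbf e$ determined by the values $\psi_l(u,u')$ we have $u\in E(\Delta,\mathbf e)$. No boundary point of this set is closer to $u$ than $\varrho$, so the set contains $(u-\varrho,u+\varrho)$. Since $\Delta/s\le\varrho$, the point $(h,s,y,z,u,u')$ belongs to $Z$. By (3.2),

$$\mathsf d_h(\gamma(u),\gamma(u'))\le C\ell^{(k-1)/2}.$$

Hence every point of our arcs is within $C\ell^{(k-1)/2}$ of one of at most $\ell^C$ sets of the form

$$\big\{\gamma_{y,z}(\zeta+\xi):\ z\text{ arbitrary},\ \zeta\in B_{y,z}(\Delta',\mathbf e'),\ \zeta+\xi\in[0,1]\big\},\qquad \xi=i\Delta.$$

These sets have dimension at most $j-1$. They belong to a single subanalytic family, with parameters $(y,h,s,\Delta',\mathbf e',\xi)$. The induction hypothesis applies to that family and completes the step. Taking $\Theta_y=\Theta$ gives (2.3). q.e.d.

### 3.3 Proof of Proposition 2

Call a bounded function of $(y,h)$ *almost definable* if, for each $\eta>0$, some definable function is within $\eta$ of it for all $y$ and all small $h$. By (T1), an almost definable function of $h$ alone has a limit at 0. The following lemma is proved in the Appendix.

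**Lemma 2** *a) Let $\rho(y,x)\ge0$ be constructible and integrable in $x$ for each $y$, and let $G(y,x)$ be bounded and definable. For each $\eta>0$ there is a definable function $V$ such that*

$$\Big|\int G(y,x)\rho(y,x)\,dx-V(y)\Big|\le\eta\int\rho(y,x)\,dx .$$

*b) If $E_{y,h}$ is a definable family of subsets of a fixed cube and $B>0$, then $B\wedge(\log\operatorname{vol}E_{y,h}/\log h)$ is almost definable.*

#### 3.3.1 Normalization

Put $F_\theta=f_{\theta,h}/(C_0\ell^{k/2})$, and let $\Theta_h$ be the open $h^{C_1}$-neighborhood of $\Theta$. For suitable $C_0$ and $C_1$ we have $\|F_\theta\|\le1$ on $\Theta_h$, and moving $\theta$ by $2h^{C_1}$ changes $F_\theta$ by at most $h$.

Let $\Theta^\circ$ be an $h^{C_1}$-net of $\Theta$ with $O(h^{-C_1D})$ points, and set

$$L=(C_1D+1)\ell,\qquad R=\sqrt{2L},\qquad \Gamma(h)=E\max_{\theta\in\Theta^\circ}W(F_\theta).$$

Then $|\Theta^\circ|e^{-L}\to0$, and $0\le\Gamma(h)\le R$ for small $h$. By Dudley's bound and concentration, $\Gamma(h)$ changes by $O(1)$ if we replace $\Theta^\circ$ by $\Theta$ or $\Theta_h$, or $W$ by $|W|$.

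It therefore suffices to prove that, for every $\mu>0$ and every $\varepsilon\in\{1/4,1/5,\dots\}$,

$$\liminf_{h\to0}\Gamma(h)/R\ge\mu-33\sqrt\varepsilon\qquad\text{or}\qquad\limsup_{h\to0}\Gamma(h)/R\le\mu.\tag{3.3}$$

Fix $\mu$ and $\varepsilon$. From now on $h$ is small, depending on both.

#### 3.3.2 Ingredient 1: Profiles and their parts

For a function $A$, let $[A]_\theta$ denote its pointwise truncation to the interval $[-\varepsilon^{-2}|F_\theta|,\ \varepsilon^{-2}|F_\theta|]$. Put $N=\varepsilon^{-2}$. A *profile* is a point

$$\omega=(e,\theta_0,\dots,\theta_N)\in\{0,1,2\}^N\times\Theta_h^{N+1}.$$

It determines a function $A_\omega$ as follows. Start with $A=0$. At step $l=1,\dots,N$, according as $e_l=0$, 1 or 2, leave $A$ unchanged, add $\varepsilon F_{\theta_0}$, or subtract $\varepsilon[A]_{\theta_l}$. The *parts* of $\omega$ are the functions $[A_\omega]_\theta$, $\theta\in\Theta_h$.

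Clearly $|A_\omega|\le\varepsilon^{-1}|F_{\theta_0}|$. Moving each of the parameters $\theta_l,\theta$ by at most $h^{C_1}$ changes $A_\omega$ and $[A_\omega]_\theta$ by $O(h)$.

**Lemma 3** *a) There is $H<\infty$, independent of $h$, such that for each $\theta\in\Theta_h$ the set*

$$\mathcal V_\theta=\{[A_\omega]_{\theta'}:\ \theta_0(\omega)=\theta\text{ or }\theta'=\theta\}$$

*has an $\varepsilon$-net in $L_2(P)$ with at most $H$ points.*

*b) Let $\theta\in\Theta$ and $\|z\|\le1$. There is a profile $\omega$, with $\theta_0=\theta$ and all $\theta_l\in\Theta$, such that*

$$\|A_\omega\|\le2,\qquad \langle A_\omega,F_\theta\rangle\ge\langle z,F_\theta\rangle-\varepsilon,\qquad \langle z,v\rangle\ge\|v\|^2-4\varepsilon\ \text{ for all parts $v$ of }\omega .$$

*c) Let $A=A_\omega$ and $A'=A_{\omega'}$ have norm at most 3. Put $v=[A']_{\theta_0(\omega)}$ and $v'=[A]_{\theta_0(\omega')}$. If $\|\bar v-v\|\le\varepsilon$, then*

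$$\|A'-\bar v\|^2-\|A'\|^2+2\langle A,A'\rangle\le\|v'\|^2+43\varepsilon .$$

**Proof.** a) The parts form one definable family, with $h$ among the parameters, so they form a VC-subgraph class. The class $\mathcal V_\theta$ has envelope $\varepsilon^{-2}|F_\theta|$, whose norm is at most $\varepsilon^{-2}$. Apply Theorem 2.6.7 of van der Vaart and Wellner (1996).

b) Start with $A=0$. If $\langle z-A,F_\theta\rangle>\varepsilon$, add $\varepsilon F_\theta$. Otherwise, if $\langle A-z,[A]_{\theta'}\rangle>3\varepsilon$ for some $\theta'\in\Theta$, subtract $\varepsilon[A]_{\theta'}$. Repeat as long as possible.

By induction $\|z-A\|\le1$, so $\|A\|\le2$, and each step lowers $\|z-A\|^2$ by more than $\varepsilon^2$. The procedure therefore stops within $N$ steps. At the end, for $\theta'\in\Theta$,

$$\langle z,[A]_{\theta'}\rangle\ge\langle A,[A]_{\theta'}\rangle-3\varepsilon\ge\|[A]_{\theta'}\|^2-3\varepsilon .$$

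Passing to $\theta'\in\Theta_h$ costs $O(h)$.

c) Where $A'\ne v$ we have $|A'|>\varepsilon^{-2}|F_{\theta_0(\omega)}|\ge|A|/\varepsilon$. The symmetric statement holds where $A\ne v'$. Hence

$$|AA'-vv'|\le|A|\,|A'-v|+|v|\,|A-v'|\le\varepsilon(A'^2+A^2).$$

It follows that $2\langle A,A'\rangle\le\|v\|^2+\|v'\|^2+36\varepsilon$. Since $v$ is a truncation of $A'$, we also have $\|A'-v\|^2\le\|A'\|^2-\|v\|^2$. Replacing $v$ by $\bar v$ in $\|A'-v\|^2$ costs at most $7\varepsilon$. q.e.d.

#### 3.3.3 Ingredient 2: Definable pruning

Apply Lemma 2 a) with weights of the form $(f_{\theta,h}^2+f_{\theta',h}^2)p$. It shows that all inner products among the functions $F_\theta$, $A_\omega$ and $[A_\omega]_\theta$ are almost definable in the parameters. We can therefore choose the following sets definably in $h$ and their other parameters.

- A set $\Omega_0$ of profiles. It contains every $\omega$ with $\|A_\omega\|\le2+\varepsilon$ and $\langle A_\omega,F_{\theta_0}\rangle\ge\mu-2\varepsilon$. All its elements satisfy $\|A_\omega\|\le3$ and $\langle A_\omega,F_{\theta_0}\rangle\ge\mu-3\varepsilon$.
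- For each part $v$, specified by its parameters, a set $\mathcal N(v)$ of profiles. It contains every profile that has a part within $3\varepsilon$ of $v$. All its elements have a part within $4\varepsilon$ of $v$.

Measure sets of profiles by the product of counting and Lebesgue measure. Suppose a definable $\Omega_j\subset\Omega_0$ has been constructed. By Lemma 2 b), the limit

$$\beta_j=\lim_{h\to0}\frac{\log\operatorname{vol}\Omega_j}{\log h}\in[0,\infty]$$

exists. Stop if $\beta_j>\beta^*:=C_1D(N+1)$. Otherwise let $Q_j$ be the uniform distribution on $\Omega_j$, and for each part $v$ of an element of $\Omega_j$ put

$$\chi_j(v)=\|v\|^2+L^{-1}\log Q_j(\mathcal N(v)).$$

Since $\|v\|\le3$ and $\beta_j$ is finite, Lemma 2 shows that $\chi_j\vee0$ is almost definable. So there is a definable $\Omega_{j+1}\subset\Omega_j$ such that:

- all parts of elements of $\Omega_{j+1}$ have $\chi_j\le800\varepsilon$;
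- each element of $\Omega_j\setminus\Omega_{j+1}$ has a part with $\chi_j\ge400\varepsilon$.

Either $\beta_{j+1}\le\beta_j+\varepsilon$ at some step, or the construction stops at a finite $J$ with $\beta_J>\beta^*$. Which of these happens does not depend on $h$. We show that they give the two alternatives in (3.3).

#### 3.3.4 The lower bound

Suppose $\beta_{j+1}\le\beta_j+\varepsilon$. Then $Q_{j+1}\le e^{2\varepsilon L}Q_j$. Split $\Omega_{j+1}$ into finitely many measurable pieces, on each of which $e$ is constant and the other parameters vary by less than $h^{C_1}$. Move the $Q_{j+1}$-mass of each piece to one of its points.

The resulting finitely supported law $Q$ satisfies, for every part $v$ of a point in its support,

$$Q\{\omega:\ \omega\text{ has a part within }2\varepsilon\text{ of }v\}\le Q_{j+1}(\mathcal N(v))\le\exp\big(L(802\varepsilon-\|v\|^2)\big).$$

Fix $\theta\in\Theta_h$. Group the profiles according to the point of the net of $\mathcal V_\theta$ nearest to $[A_\omega]_\theta$. In each group apply the last bound to the function $[A_\omega]_\theta$ of largest norm. This gives

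$$\int\exp\big(L\|[A_\omega]_\theta\|^2\big)\,dQ(\omega)\le He^{802\varepsilon L}.\tag{3.4}$$

Let $\omega,\omega'$ be independent with law $Q$, and use the notation of Lemma 3 c). Let $\bar v$ be the point nearest to $v$ in the net of $\mathcal V_{\theta_0(\omega)}$. Let $G$ be an independent standard Gaussian vector in a finite dimensional subspace containing all the functions involved. The relative entropy of the law of $G+RA$ with respect to that of $G$ is

$$\mathcal E=E\log E_{\omega'}\exp\big(R\langle G,A'\rangle+2L\langle A,A'\rangle-L\|A'\|^2\big).$$

Write $\langle G,A'\rangle=\langle G,A'-\bar v\rangle+\langle G,\bar v\rangle$. Given $\omega$, the vector $\bar v$ takes at most $H$ values, each of norm at most 4. Bound $\langle G,\bar v\rangle$ by its maximum over these values, and apply Jensen's inequality to what remains. By Lemma 3 c) and (3.4),

$$\begin{aligned}\mathcal E&\le4R\sqrt{2\log H}+\log E\exp\big(L(\|A'-\bar v\|^2-\|A'\|^2+2\langle A,A'\rangle)\big)\\&\le4R\sqrt{2\log H}+\log H+845\,\varepsilon L\ \le\ 900\,\varepsilon L .\end{aligned}$$

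Let $\Xi(y)$ be the maximum of $\langle y,F_{\theta_0(\omega)}\rangle$ over the support of $Q$. It is 1-Lipschitz, so $E e^{\xi(\Xi(G)-E\Xi(G))}\le e^{\xi^2/2}$ for all $\xi$. The variational inequality for relative entropy then gives

$$R(\mu-3\varepsilon)\le E\,\Xi(G+RA)\le E\,\Xi(G)+\sqrt{2\mathcal E}\le\Gamma(h)+O(1)+30\sqrt\varepsilon\,R .$$

This is the first alternative in (3.3).

#### 3.3.5 The upper bound

Suppose $\beta_J>\beta^*$. For $j<J$, let $\mathcal U_j$ be a maximal set of parts of elements of $\Omega_j$ that have $\chi_j\ge400\varepsilon$ and mutual distances greater than $10\varepsilon$.

If $\omega\in\mathcal N(u)$, then $u$ is within $5\varepsilon$ of the net of $\mathcal V_{\theta_0(\omega)}$. So each $\omega$ belongs to $\mathcal N(u)$ for at most $H$ elements $u\in\mathcal U_j$, and

$$\sum_{u\in\mathcal U_j}\exp\big(L(400\varepsilon-\|u\|^2)\big)\le\sum_{u\in\mathcal U_j}Q_j(\mathcal N(u))\le H.\tag{3.5}$$

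In particular $\mathcal U=\bigcup_{j<J}\mathcal U_j$ is finite. Its elements satisfy $\|u\|^2\ge400\varepsilon$.

Let $G$ be a standard Gaussian vector in the span of $\mathcal U$ and the $F_\theta$, $\theta\in\Theta^\circ$. In this space put

$$\mathcal C=\{y:\ \langle y,u\rangle\le R(\|u\|^2-100\varepsilon)\text{ for all }u\in\mathcal U\}.$$

The vector $G$ violates the constraint for $u$ with probability at most $\exp(-L(\|u\|^2-200\varepsilon))$. By (3.5), $\Pr\{G\notin\mathcal C\}\le JHe^{-200\varepsilon L}$.

We claim that $Rz\notin\mathcal C$ whenever $\|z\|\le1$ and $\langle z,F_\theta\rangle\ge\mu$ for some $\theta\in\Theta^\circ$. Take $\omega$ from Lemma 3 b). All profiles obtained from $\omega$ by moving each $\theta_l$ by less than $h^{C_1}$ belong to $\Omega_0$. They fill a volume $ch^{\beta^*}>\operatorname{vol}\Omega_J$, so one of them was removed at a step $j<J$.

That profile has a part within $10\varepsilon$ of some $u\in\mathcal U_j$. Hence $\omega$ has a part $v$ with $\|u-v\|\le11\varepsilon$. Since $\|u\|+\|v\|\le5$,

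$$\langle z,u\rangle\ge\|v\|^2-15\varepsilon\ge\|u\|^2-70\varepsilon,$$

which proves the claim.

Thus, for each $\theta\in\Theta^\circ$, the closed convex set $\mathcal C\cap\{y:\langle y,F_\theta\rangle\ge\mu R\}$ misses the ball of radius $R$ about 0. It lies in a half-space at distance $R$ from 0, so its Gaussian measure is at most $e^{-L}$. Therefore

$$\Pr\Big\{\max_{\theta\in\Theta^\circ}W(F_\theta)\ge\mu R\Big\}\le JHe^{-200\varepsilon L}+|\Theta^\circ|e^{-L}\to0 .$$

By concentration, $\Gamma(h)\le\mu R+O(1)$. This is the second alternative in (3.3). q.e.d.

### 3.4 Proof of Theorem 1

Lemma 1 a), applied to $\|\varphi_{t,h}\|^2$, gives (1.4). Applied to the two suprema in $\tau$, it shows that $\tau(\lambda h)\asymp\tau(h)$ uniformly for $\lambda$ in compact subsets of $(0,\infty)$. Put

$$f_{t,h}=h^\alpha\varphi_{t,h},\qquad \mathcal F(h;a,b)=\{f_{t,\lambda h}:t\in T,\ a\le\lambda\le b\},\qquad s_n=(\log(1/h_n))^{k/2}.$$

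Write $S_n(f)=\sum_{i\le n}f(X_i)$, and $\|\cdot\|_{\mathcal F}$ for the supremum of the absolute value over $\mathcal F$. By (1.4),

$$\sup_{\lambda,t}\frac{|u_n(t,\lambda)|}{\sigma(\lambda h_n)}=(1+o(1))\frac{M_n}{c_0s_n},\qquad\text{where }M_n=\sup_{\lambda,t}\,(\lambda h_n)^\alpha|u_n(t,\lambda)|.\tag{3.6}$$

#### 3.4.1 The Gaussian dichotomy

Since $\alpha$ is rational, $f_{t,\lambda h}$ is constructible. Both propositions apply with $\Theta=T\times[a,b]$. So the limit

$$c_*=\lim_{h\to0}\frac{E\|W\|_{\mathcal F(h;a,b)}}{\ell^{k/2}\sqrt{2\ell}}\tag{3.7}$$

exists. It depends on $a$ and $b$ only through $b/a$, and is nondecreasing in this ratio.

By concentration, the expected supremum over a union of two of our classes exceeds the larger of the two expected suprema by $O(\ell^{k/2})$. Squaring $b/a$ therefore leaves $c_*$ unchanged. Hence $c_*$ is the same for all $a<b$.

If (2.2) holds, Sudakov's inequality gives $c_*>0$. If (2.3) holds, split Dudley's integral at $C\ell^{(k-1)/2}$. Use (2.3) above that radius and the Lipschitz bound below it. This gives

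$$E\|W\|_{\mathcal F(h;a,b)}\le C\ell^{k/2}\sqrt{\log\ell}+C\ell^{(k-1)/2}\sqrt\ell\le C\ell^{k/2}\sqrt{\log\ell},\tag{3.8}$$

and $c_*=0$. So the same alternative of Proposition 1 holds for all $a<b$. Moreover, $c_*>0$ is equivalent to the packing condition in the theorem.

It remains to show that $c_*>0$ implies (I) and that $c_*=0$ implies (II). The two conclusions exclude each other by (H.iii) and Remark 1.

#### 3.4.2 The degenerate terms

We use the inequality of Major (2006), quoted as Theorem 5 in Giné and Mason (2007b). Let $\Phi$ be a symmetric canonical kernel of order $r$ with $|\Phi|\le1$ and $E\Phi^2\le v^2\le1$. Then

$$\Pr\Big\{n^{-r/2}\Big|\sum_{\mathbf i\in I_n^r}\Phi(X_{i_1},\dots,X_{i_r})\Big|>vx^{r/2}\Big\}\le Ce^{-cx}\qquad\text{if }C\log(2/v)\le x\le nv^2 .$$

Take $\Phi=c\,h_n\pi_r\overline K_{\lambda h_n}(t,\cdot)$, and let $v$ be a suitable constant multiple of $h_n\tau(h_n)$. Then $v^2\ge ch_n$, so by (H.ii) we may take for $x$ any large multiple of $\log n$.

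Apply the bound on an $n^{-4}$-net of $T\times[a,b]$, and sum over $n$. Almost surely, the second sum in (2.1) is $O(\tau(h_n)\log n/\sqrt n)$ on the net. Passing to the whole set costs $O(n^{-3/2})$. Both quantities are $o(\sigma(h_n))$ by (H.ii). Hence

$$M_n=n^{-1/2}\|S_n\|_{\mathcal F(h_n;a,b)}+o(s_n),\quad\text{a.s.}\tag{3.9}$$

#### 3.4.3 Comparison with the Gaussian process

The next lemma is a standard use of Lindeberg's method with a smoothed maximum; compare Chernozhukov, Chetverikov and Kato (2014).

**Lemma 4** *Fix $0<a'<b'$ and $c>0$, and put $\mathcal F=\mathcal F(h_n;a',b')$. Uniformly in $x$ and in $cn\le n'\le n/c$,*

$$\Pr\{\|S_{n'}\|_{\mathcal F}/\sqrt{n'}>x+4s_n\}\le\Pr\{\|W\|_{\mathcal F}>x\}+O((\log n)^{-2}).$$

*The same holds with the two suprema interchanged.*

**Proof.** The functions in $\mathcal F$ are centered and have norm at most $Cs_n$. By (H.ii) they are almost surely bounded by $B_n=Cs_n\sqrt n(\log n)^{-5}$.

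Restrict the parameters to an $n^{-4}$-net. This changes each function by $O(s_nn^{-3/2})$, and the empirical supremum by $o(s_n)$. By Dudley's and Markov's inequalities it changes the Gaussian supremum by at most $s_n$, outside an event of probability $1/n$. Including both signs, we are left with maxima of $N\le n^C$ coordinates.

For real $y$ put $\gamma=s_n^{-1}\log(nN)$ and

$$\Psi(z)=\Big(1+\sum_{j\le N}e^{\gamma(z_j-y)}\Big)^{-1},\qquad \pi_j(z)=\Psi(z)e^{\gamma(z_j-y)} .$$

Then $\Psi\ge1-1/n$ if $\max z_j\le y-s_n$, and $\Psi\le1/n$ if $\max z_j\ge y+s_n$. Also $\sum_j\pi_j\le1$. Differentiation and Jensen's inequality give

$$|D^3\Psi(z)[\xi,\xi,\xi]|\le13\gamma^3\sum_j\pi_j(z)|\xi_j|^3,\qquad \pi_j(z+\xi)\le e^{2\gamma\max_i|\xi_i|}\pi_j(z).$$

Replace the $n'$ summands, one at a time, by Gaussian vectors with the same covariance. The second bound lets us evaluate the weights $\pi_j$ at the sum of the other summands, which is independent of the one being replaced. Its exponential factor is bounded for the original summands and has bounded second moment for the Gaussian ones.

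So $E\Psi$ changes in total by at most $C\gamma^3B_ns_n^2/\sqrt{n'}=O((\log n)^{-2})$. Taking $y=x+2s_n$ proves the lemma. q.e.d.

#### 3.4.4 Completion of the proof of Theorem 1

Fix $\vartheta>1$ with $\vartheta^2<b/a$, and put $n_j=\lfloor\vartheta^j\rfloor$. By (H.i), for large $j$ and $n_j\le n\le n_{j+1}$,

$$\mathcal F_j^-:=\mathcal F(h_{n_j};a,b/\vartheta^2)\subset\mathcal F(h_n;a,b)\subset\mathcal F(h_{n_j};a/\vartheta^2,b)=:\mathcal F_j^+.\tag{3.10}$$

Montgomery-Smith's maximal inequality (de la Peña and Giné (1999), Theorem 1.1.5) gives

$$\Pr\Big\{\max_{n_j\le n\le n_{j+1}}\|S_n-S_{n_j}\|_{\mathcal F_j^+}>30x\Big\}\le9\Pr\big\{\|S_{n_{j+1}-n_j}\|_{\mathcal F_j^+}>x\big\}.\tag{3.11}$$

*The case $c_*>0$.* Put $r_n=s_n\sqrt{2\log(1/h_n)}$. By (3.7), concentration, (H.iii) and Lemma 4, for each $\eta>0$,

$$\Pr\Big\{\big|\,\|S_{n'}\|_{\mathcal F}/\sqrt{n'}-c_*r_n\big|>\eta r_n\Big\}=O((\log n)^{-2}).$$

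These bounds are summable along $n_j$. By the Borel–Cantelli lemma, almost surely,

$$\frac{\|S_{n_j}\|_{\mathcal F_j^\pm}}{\sqrt{n_j}\,r_{n_j}}\to c_*,\qquad \limsup_j\max_{n_j\le n\le n_{j+1}}\frac{\|S_n-S_{n_j}\|_{\mathcal F_j^+}}{\sqrt{n_j}\,r_{n_j}}\le30c_*\sqrt{\vartheta-1}.$$

Also $r_n/r_{n_j}\to1$ uniformly on the blocks. Use (3.9) and (3.10), and let $\vartheta\downarrow1$. We obtain

$$M_n/r_n\to c_*,\quad\text{a.s.}\tag{3.12}$$

By (3.6), this is (I) with $c_1=c_*/c_0$.

*The case $c_*=0$.* Put $r_n=s_n\sqrt{2\log\log n}$. Since $\log(1/h_n)\le\log n$, it follows from (3.8), concentration and Lemma 4 that

$$\Pr\{\|S_{n'}\|_{\mathcal F}>C\sqrt{n'}\,r_n\}=O((\log n)^{-2}).$$

With (3.9)–(3.11), this shows that $\limsup M_n/r_n$ is almost surely finite. It is constant by the Hewitt–Savage law.

For the lower bound choose $t_n\in T$ to maximize $\|f_{t,ah_n}\|$, and put $f_n=f_{t_n,ah_n}$. Then $\|f_n\|\sim c_0s_n$. By (H.ii), the Berry–Esseen error for $S_{n'}(f_n)$, $n'\asymp n$, is $O((\log n)^{-5})$.

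Now take $n_j=A^j$ for a large integer $A$, and let $0<\eta<1$. The independent events

$$\big\{(S_{n_j}-S_{n_{j-1}})(f_{n_j})>(1-\eta)c_0\sqrt{n_j-n_{j-1}}\;r_{n_j}\big\}$$

have probabilities with divergent sum. The events $\{|S_{n_{j-1}}(f_{n_j})|>2c_0\sqrt{n_{j-1}}\,r_{n_j}\}$ have summable probabilities. Letting $\eta\to0$ and $A\to\infty$ gives $\limsup M_n/r_n\ge c_0$ almost surely. By (3.6), this is (II). q.e.d.

### 3.5 Proof of Theorem 2

Put $\delta=h^{1/d}$. In the conditional expectation given $X_i$, split the integral over the sets $x^j(U)$. On each, substitute $x=x^j(t)-\delta v$ and linearize $g$. Since $K$ is Lipschitz with compact support and $p$ is continuous at the relevant points,

$$h^{1/(2m)}\varphi_{t,h}=\sum_{\nu=1}^r\delta^{-q/2}\,w_\nu(t)\,K_{\nu,t}\Big(\frac{y_\nu(t)-\cdot}{\delta}\Big)+o(1)\quad\text{in }L_2(P),\tag{3.13}$$

uniformly in $t\in T$. The summands have disjoint supports, and their norms tend to $\sigma_\nu(t)>0$. Hence $\alpha=1/(2m)$ and $k=0$.

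The same substitution gives $\tau(h)=O(h^{-1/m}+h^{-1/2})$, so (H.ii) holds. By (3.12), it suffices to show that the limit $c_*$ in (3.7) equals $\max_T\Lambda$. In computing it we may take $a=1$ and $b$ as close to 1 as we wish.

Fix $\eta>0$ and $t_0\in T$. Let $B\subset U$ be a small closed ball about $t_0$. Let $\bar y_\nu(t)$ be a point nearest to $y_\nu(t)$ in a lattice whose mesh is a small multiple of $\delta$. Let $e_\nu(t)$ be the function $K_{\nu,t_0}((\bar y_\nu(t)-\cdot)/\delta)$, normalized in $L_2(P)$.

If $B$, $b-1$ and the multiple are small enough, (3.13) gives, for small $h$,

$$\Big\|f_{t,\lambda h}-\sum_\nu\sigma_\nu(t_0)e_\nu(t)\Big\|\le\eta,\qquad t\in B\cap T,\quad 1\le\lambda\le b .$$

Both families reduce to $h^{-C}$ functions with negligible error. So their expected Gaussian suprema differ by at most $C\eta\sqrt\ell$ for small $h$, with $C$ independent of $\eta$ and $t_0$.

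Put $\xi_\nu(t)=W(e_\nu(t))$. These variables are standard normal, and the processes $\xi_1,\dots,\xi_r$ on $B$ are independent. Furthermore, $\xi_\nu(t)$ and $\xi_\nu(t')$ are independent when $|y_\nu(t)-y_\nu(t')|>C\delta$.

*Upper bound.* The image of $B$ under $(y_\nu)_{\nu\in A}$ is a bounded subanalytic set of dimension at most $\rho(A)$. By (T1), $(\bar y_\nu)_{\nu\in A}$ takes $O(h^{-\rho(A)/d})$ values. The chi-square tail bound shows that, with probability tending to one,

$$\sum_{\nu\in A}\xi_\nu^2(t)\le2(1+\eta)\,\ell\,\rho(A)/d\quad\text{for all $A$ and all }t\in B.$$

On this event the numbers $z_\nu=\xi_\nu^2(t)/(2(1+\eta)\ell)$ satisfy the constraints in (1.5). So

$$\Big|\sum_\nu\sigma_\nu(t_0)\xi_\nu(t)\Big|\le\Lambda(t_0)\sqrt{2(1+\eta)\ell}.$$

Cover $T$ by finitely many such balls, use concentration, and let $\eta\to0$. This gives $c_*\le\max_T\Lambda$.

*Lower bound.* Let $t_0$ be an interior point of $T$ at which all the ranks are maximal. Such points are dense in $T$, by analyticity. Take $B\subset T$ so small that the constant rank theorem applies on it. Then, uniformly in $t\in B$,

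$$\operatorname{vol}\{t'\in B:\ |y_\nu(t')-y_\nu(t)|\le C\delta\text{ for all }\nu\in A\}=O(h^{\rho(A)/d}).$$

Choose $z_\nu>0$ with $\sum_{\nu\in A}z_\nu<\rho(A)/d$ for all nonempty $A$, and let

$$Y=\operatorname{vol}\{t\in B:\ \xi_\nu(t)\ge\sqrt{2z_\nu\ell}\ \text{ for all }\nu\}.$$

The condition on $\xi_\nu(t)$ has probability $h^{z_\nu+o(1)}$. Classify the pairs $(t,t')$ by the set $A$ of indices with $|y_\nu(t)-y_\nu(t')|\le C\delta$. This gives

$$\frac{EY^2}{(EY)^2}\le1+\sum_{A\ne\emptyset}h^{\rho(A)/d-\sum_{\nu\in A}z_\nu+o(1)}\to1 .$$

So $Y>0$ with probability tending to one, and $c_*\ge\sum_\nu\sigma_\nu(t_0)\sqrt{z_\nu}-C\eta$. Let $\eta\to0$ and optimize over $z$. Since $\Lambda$ is continuous, we conclude that $c_*\ge\max_T\Lambda>0$. q.e.d.

### 3.6 Appendix: Proof of Lemma 2

a) First let $x$ be one dimensional. Approximate $G$ within $\eta$ by a definable function with finitely many values. For each $y$, its level sets consist of a bounded number of intervals, whose endpoints are definable in $y$. By (T2), the integral of $\rho(y,\cdot)$ over an interval is a definable function of $y$ and the endpoints. This gives $V$.

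In general write $x=(x',x'')$ with $x''\in\mathbf R$. By (T2) we may assume that $\rho_1(y,x')=\int\rho\,dx''$ is finite and constructible. The one dimensional case gives a definable $V_1(y,x')$ within $\eta\rho_1/2$ of $\int G\rho\,dx''$. The ratio $V_1/\rho_1$, taken as 0 where $\rho_1=0$, is bounded and definable. Apply the induction hypothesis to this ratio and the weight $\rho_1$.

b) We may assume that the cube is $[0,1]^n$. Write $e(E)=B\wedge(\log\operatorname{vol}E/\log h)$, and use induction on $n$. The length of the fiber of $E=E_{y,h}$ over $x'\in[0,1]^{n-1}$ is definable, since the fiber consists of a bounded number of intervals. This settles the case $n=1$.

For $0\le j\le(B+1)/\eta$, let $E^j$ be the definable set of those $x'$ for which this length lies in $(h^{(j+1)\eta},h^{j\eta}]$. Then

$$\max_jh^{(j+1)\eta}\operatorname{vol}E^j\le\operatorname{vol}E\le C\max_jh^{j\eta}\operatorname{vol}E^j+h^{B+1}.$$

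So $e(E)$ is within $\eta+o(1)$ of $B\wedge\min_j(j\eta+e(E^j))$, uniformly in $y$. The latter is almost definable by the induction hypothesis, and $\eta$ is arbitrary. q.e.d.
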